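\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ER}{\exists\mathbb{R}}

\begin{document}

\title[Positive definite solvability]{Hardness of Positive Definite Solvability of Sign Indefinite Riccati Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solvability of the inequality $HA+A^*H+G-HB\Gamma^{-1}B^*H<0$ with sign indefinite $\Gamma$ has been characterized by Kissi through the imaginary eigenvalues of the Hamiltonian matrix. We show that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time criterion exists for solutions $H>0$. Already for $\Gamma=\diag(1,-1)$, their existence is complete for the existential theory of the reals. It remains NP-hard if, in addition, $G$ has rank two. We also construct inequalities of order $n$, with data of polynomial length, which have positive definite solutions, but only with least eigenvalue at most $2^{-2^{n^{1-o(1)}}}$. In all constructions $(A,B)$ is controllable and the Hamiltonian matrix has no imaginary eigenvalues.
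\end{abstract}

\maketitle

\section{Introduction and Problem statement}

Let $A$, $G=G^*$ be real $n\times n$ matrices, let $B$ be a real $n\times m$ matrix, and let $\Gamma=\Gamma^*$ be real and nonsingular. Our subject is the Riccati inequality
\begin{equation}\label{1}
HA+A^*H+G-HDH<0,\qquad D=B\Gamma^{-1}B^*.
\end{equation}
By \emph{positive definite solvability} we mean the problem of deciding, for rational data written in binary, whether (\ref{1}) has a Hermitian solution $H>0$. All our results hold as well if $H$ is required to be real.

For sign definite $\Gamma$, solvability of (\ref{1}) belongs to the classical theory around the Kalman--Yakubovich lemma \cite{LR,W}. Kissi \cite{K} gave a criterion for arbitrary $\Gamma$. It counts, with signs, the Jordan blocks with pure imaginary eigenvalues of the Hamiltonian matrix
$$
R=\begin{pmatrix}A&-D\\-G&-A^*\end{pmatrix}.
$$
This criterion does not address the sign of $H$. We ask whether it can be improved to do so.

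The sign matters in the applications which motivate \cite{K}. In absolute stability, $x^*Hx$ must be positive definite to serve as a Lyapunov function. For a control example, take
$$
\frac{dx}{dt}=Ax+b_1u+b_2w,\qquad B=(b_1,b_2),\qquad \Gamma=\diag(1,-1),
$$
with one control $u$ and one disturbance $w$. If $H$ solves (\ref{1}), then the feedback $u=-b_1^*Hx$ gives
$$
\frac{d}{dt}\,x^*Hx+x^*Gx+|u|^2-|w|^2\le 0.
$$
When $H>0$, the form $x^*Hx$ is a storage function, and the cost accumulated from $x(0)=0$ is nonpositive on every finite interval. An indefinite $G$ appears when one output is penalized and another is rewarded.

In the classical cases the condition $H>0$ adds little. Let $(A,B)$ be controllable. If $D\le0$, the solution set of (\ref{1}) is convex. If it is nonempty, the corresponding Riccati equation has a greatest solution, which lies in the closure of this set and dominates it \cite{W}. So it suffices to test that one matrix. If $D\ge0$, there is $H_1>0$ with $H_1A+A^*H_1+I=H_1DH_1$, and all large multiples of $H_1$ solve (\ref{1}). Finally, the substitution $H\mapsto H^{-1}$ replaces $(A,G,D)$ by $(A^*,-D,-G)$. It settles the case of semidefinite $G$ when $(A^*,G)$ is controllable.

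Under these controllability assumptions there remains the case where $D$ and $G$ are both indefinite. Each of them then has rank at least two. We prove three lower bounds, all for $\Gamma=\diag(1,-1)$.

(a) Positive definite solvability is NP-hard when $D$ and $G$ both have rank two (Theorem \ref{NP}). Thus hardness begins at the first pair of ranks not covered above.

(b) With no restriction on the rank of $G$, it is $\ER$-complete (Theorem \ref{ETR}). This means that it is equivalent, under polynomial time reductions, to solvability over $\mathbb R$ of arbitrary systems of polynomial equations and inequalities.

(c) Positive definite solutions may exist and all be doubly exponentially close to singular (Theorem \ref{size}). This bound needs no complexity assumption.

Earlier hardness results concern general bilinear matrix inequalities \cite{TO}, coupled inequalities from output feedback design \cite{FL}, and gains restricted to intervals \cite{BT}. The closest work is on static output feedback, which amounts to two Riccati inequalities with a common solution $H>0$. That problem was recently proved NP-hard \cite{Lo,ACNT,BS} and $\ER$-complete \cite{Liu}, and \cite{ACNT} gives plants whose stabilizing gains cannot be written down in polynomial time. It becomes polynomial when the numbers of inputs and outputs are both fixed \cite{Liu}. Here there is only one inequality, and (a) holds with both ranks fixed. We know of no earlier hardness result for positive definite solvability of (\ref{1}).

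Several devices below are borrowed. Passing to a Lyapunov inequality by inverting a difference of solutions is classical \cite{LR,W}. Liu \cite{Liu} stores quadratic equations in the coefficients of the square of a polynomial, and combines this with repeated squaring and a separation bound, starting from the problem of \cite{AAM}. We use the same arithmetic. Repeated squaring goes back to Khachiyan's example in semidefinite programming (see \cite{PT}). What is new is the way one Riccati inequality is made to enforce the constraints, through the inertia condition (\ref{jump}) and the identity (\ref{key}).

\section{Hamiltonian matrices}

From now on $\Gamma=\diag(1,-1)$. We write $\nu_+(X)$ and $\nu_-(X)$ for the numbers of positive and negative eigenvalues of a Hermitian matrix $X$. Norms are Euclidean or spectral. All our inequalities come from the following data.

\begin{definition}
A triple $(N,C,C_0)$ of real $n\times n$ matrices is called admissible if

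(a) the eigenvalues of $N$ lie in the open unit disc;

(b) $C$ is symmetric and nonsingular, and $C-N^*CN=V\Gamma V^*$ for a real $n\times2$ matrix $V$ such that $(N^*,V)$ is controllable;

(c) $K=C_0-C$ is symmetric and nonsingular, and $\nu_+(K)=1$.
\end{definition}

For such a triple the matrix $F=\frac12(N-I)(N+I)^{-1}$ is Hurwitz, and for all $X$
\begin{equation}\label{cayley}
(I+N)^*(F^*X+XF)(I+N)=N^*XN-X.
\end{equation}
We associate with the triple the inequality (\ref{1}) with
\begin{equation}\label{data}
B=(I+N^*)^{-1}V,\quad A=F^*-DK^{-1},\quad G=K^{-1}(F^*C_0+C_0F)K^{-1}.
\end{equation}
By (\ref{cayley}), $D=-(F^*C+CF)$. The matrices $N^*$ and $F^*$ have the same invariant subspaces, and $A$ differs from $F^*$ by a feedback. Hence $(A,B)$ is controllable.

Put $Z=H+K^{-1}$. Since $G=K^{-1}F^*+FK^{-1}-K^{-1}DK^{-1}$, we have
\begin{equation}\label{shift}
HA+A^*H+G-HDH=ZF^*+FZ-ZDZ,
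\end{equation}
and likewise
\begin{equation}\label{similar}
R=\begin{pmatrix}I&0\\-K^{-1}&I\end{pmatrix}
\begin{pmatrix}F^*&-D\\0&-F\end{pmatrix}
\begin{pmatrix}I&0\\K^{-1}&I\end{pmatrix}.
\end{equation}
So $R$ has no pure imaginary eigenvalues, and the criterion of \cite{K} holds trivially. The Riccati equation has the solutions
\begin{equation}\label{extreme}
H_-=-K^{-1},\qquad H_+=-K^{-1}-C^{-1}.
\end{equation}
They are stabilizing and antistabilizing, because $A-DH_-=F^*$ and $A-DH_+=-CFC^{-1}$.

The outer factors in (\ref{similar}) are symplectic. Therefore the choice of $C_0$ affects no invariant of $R$ under symplectic similarity.

\section{Special Transformation}

We now translate the condition $H>0$. Let $H$ solve (\ref{1}). The right hand side of (\ref{shift}) vanishes as a form on $\ker Z$, so $Z$ is nonsingular. With
$$
P=Z^{-1},\qquad X=C+P,
$$
that side equals $Z(F^*X+XF)Z$. By (\ref{cayley}), the solutions of (\ref{1}) are exactly the matrices
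\begin{equation}\label{param}
H=(X-C)^{-1}-K^{-1},\qquad X>N^*XN,\quad \det(X-C)\ne0.
\end{equation}
Here $X=\sum_{j\ge0}N^{*j}(X-N^*XN)N^j>0$.

The two Schur complements of $\begin{pmatrix}P&I\\I&K^{-1}\end{pmatrix}$ show that $\diag(P,-H)$ is congruent to $\diag(K^{-1},P-K)$. Counting negative eigenvalues, we get
$$
\nu_+(H)=n-1+\nu_-(X-C_0)-\nu_-(X-C).
$$
Hence $H>0$ if and only if
\begin{equation}\label{jump}
\nu_-(X-C_0)>\nu_-(X-C).
\end{equation}

Suppose that $X$ satisfies (\ref{jump}) and only $X\ge N^*XN$. Add to it $\epsilon\sum_{j\ge0}N^{*j}N^j$. For small $\epsilon>0$ this positive definite term changes neither side of (\ref{jump}), and it makes both conditions in (\ref{param}) hold. We have proved the following.

\begin{lemma}\label{transform}
Let (\ref{1}) be associated with an admissible triple.

(a) Every Hermitian solution $H>0$ has the form (\ref{param}), where $X>0$ satisfies (\ref{jump}).

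(b) If a real symmetric $X\ge N^*XN$ satisfies (\ref{jump}), then there is a real solution $H>0$.
\end{lemma}

\section{Special case: two terms of rank two}

We start from the subset product problem. Given distinct integers $a_1,\dots,a_t\ge2$ and an integer $b$ with $1\le b\le a_1\cdots a_t$, one asks whether $b$ is the product of some of the $a_j$. It is NP-hard: in an instance of exact cover by 3-sets \cite{GJ}, replace the elements by distinct primes and the sets by products.

Put $n=t+1$, $\mu_0=0$, $\mu_j=1/a_j$, and
$$
N=\diag(\mu_0,\dots,\mu_t),\qquad
\Pi=\Big(\frac1{1-\mu_i\mu_j}\Big)_{i,j=0}^t,\qquad
C(\beta)=\Pi-\beta^2e_0e_0^*,
$$
where $e_0$ is the coordinate vector with index $0$. The matrix $\Pi$ is the Gram matrix of the independent sequences $(1,\mu_j,\mu_j^2,\dots)$, so $\Pi>0$. If $\mathbf 1$ is the vector of ones, then
\begin{equation}\label{pick}
C(\beta)-NC(\beta)N=\mathbf 1\mathbf 1^*-\beta^2e_0e_0^*.
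\end{equation}

For $S\subset\{0,\dots,t\}$, let a subscript $S$ denote the principal submatrix, and let $a(S)=\prod_{j\in S\setminus\{0\}}a_j$. If $0\notin S$, then $C(\beta)_S>0$. If $0\in S$, subtract row $0$ of $\Pi_S$ from the other rows. This gives $\det\Pi_S=a(S)^{-2}\det\Pi_{S\setminus\{0\}}$, whence
$$
\det C(\beta)_S=(1-\beta^2a(S)^2)\det\Pi_S .
$$
So, for $\beta>0$, the matrix $C(\beta)_S$ is positive definite if $\beta a(S)<1$. It is nonsingular with exactly one negative eigenvalue if $\beta a(S)>1$.

Choose $\beta=1/(b-\frac12)$, $\beta'=1/(b+\frac12)$, $C=C(\beta)$, and $C'=C(\beta')$. All principal submatrices of $C$ and $C'$ are nonsingular, and
\begin{equation}\label{detect}
\nu_+(C'_S)>\nu_+(C_S)\quad\Longleftrightarrow\quad 0\in S\ \text{ and }\ a(S)=b.
\end{equation}

Let $d$ be the product of the denominators of all entries of $\Pi,C,C'$. Let $W$ be the largest modulus of an entry of $d\Pi,dC,dC'$, and put $\kappa=d(nW)^n$. By Cramer's rule, $\kappa$ bounds the norms of $C$, $C'$, $\Pi^{-1}$, and of all $C_S^{-1}$ and $(C'_S)^{-1}$. Set
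$$
M=4\kappa^3,\qquad \tau=(nM^{n+1})^{-2},\qquad C_0=\tau C'.
$$
These data are computable in polynomial time.

We have $K=-(1-\tau)C(\beta'')$, where $\beta''^2=(\beta^2-\tau\beta'^2)/(1-\tau)>\beta^2$. Since $\beta a_1\cdots a_t>1$, the matrix $K$ is nonsingular with $\nu_+(K)=1$. By (\ref{pick}) we may take $V=(\mathbf 1,\beta e_0)$, and $(N,V)$ is controllable because the $\mu_j$ are distinct. Thus the triple is admissible.

By (\ref{cayley}) and (\ref{pick}),
$$
G=-K^{-1}B_0\Gamma B_0^*K^{-1},\qquad B_0=\sqrt\tau\,(I+N)^{-1}(\mathbf 1,\beta'e_0),
$$
and $B_0$ is rational of rank two. The pair $(A^*,G)$ is controllable too. Indeed, $AK=-KF-B_0\Gamma B_0^*$. If $Ky$ were an eigenvector of $A$ in $\ker G$, then $B_0^*y=0$ and $y$ would be an eigenvector of $F$. So $y$ would be a multiple of a coordinate vector, which is impossible since $B_0$ has no zero row.

Call a diagonal matrix $\Delta\ge0$ \emph{separated along $S$} if $\Delta_{jj}\le1/M$ for $j\in S$ and $\Delta_{jj}\ge M$ for $j\notin S$. In this case the block of $\Delta-C$ outside $S$ is at least $(M/2)I$. Its Schur complement differs from $-C_S$ by a matrix of norm at most $(1+2\kappa^2)/M<1/\kappa$. The same holds for $C'$. Hence
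\begin{equation}\label{round}
\nu_-(\Delta-C)=\nu_+(C_S),\qquad \nu_-(\Delta-C')=\nu_+(C'_S).
\end{equation}

Suppose that $0\in S$ and $a(S)=b$. Let $X$ be diagonal, with entries $0$ on $S$ and $M$ elsewhere. Then $X\ge NXN$, and both $X$ and $X/\tau$ are separated along $S$. By (\ref{detect}) and (\ref{round}), $X$ satisfies (\ref{jump}). Lemma \ref{transform}(b) gives a real solution $H>0$.

Conversely, let $H>0$ be a Hermitian solution, and take $X$ from Lemma \ref{transform}(a). Let $\Delta$ be the diagonal part of $X$. The matrix $X$ is the entrywise product of $Q=X-NXN>0$ and $\Pi\ge\kappa^{-1}I$, and $Q_{jj}\ge\frac34X_{jj}$. By the Schur product theorem, $X\ge\Delta/(2\kappa)$. Also $X\le n\Delta$, since $X>0$. Therefore $X\le s\Delta\le X/\tau$ for each of the $n+1$ numbers $s=nM^{2i}$, $0\le i\le n$. For each of them, (\ref{jump}) gives
$$
\nu_-(s\Delta-C')\ge\nu_-(X/\tau-C')>\nu_-(X-C)\ge\nu_-(s\Delta-C).
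$$
Each of the $n$ diagonal entries of $s\Delta$ lies in $(1/M,M)$ for at most one of these $s$. So some $s\Delta$ is separated along a set $S$. By (\ref{round}) and (\ref{detect}), $a(S)=b$.

This completes the proof of the first lower bound.

\begin{theorem}\label{NP}
Given a rational matrix $A$ and rational vectors $b_1,b_2,g_1,g_2$, it is NP-hard to decide whether
$$
HA+A^*H+g_1g_1^*-g_2g_2^*-H(b_1b_1^*-b_2b_2^*)H<0
$$
has a solution $H>0$. This holds even if $(A,B)$ and $(A^*,G)$ are controllable and $R$ has no pure imaginary eigenvalues, where $B=(b_1,b_2)$ and $G=g_1g_1^*-g_2g_2^*$.
\end{theorem}

\section{General case}

Now $G$ may have any rank. Given a nonzero integer matrix $\Lambda$ with $2t+1$ columns, we shall encode the system $f(x)=0$, where
\begin{equation}\label{f}
f(x)=\Lambda\col(1,x_1,\dots,x_t,x_1^2,\dots,x_t^2),\qquad x\in\mathbb R^t.
\end{equation}
A strict inequality can enforce equations only up to an error. The construction makes this error smaller than the unknown $|x_t|$, which the equations themselves can force to be very small.

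\medskip
\noindent\emph{The triple.}
Take integers $0\le s_1<\dots<s_t$ containing no three-term arithmetic progression. Put $L=2s_t+1$, $k=2L$, $n=4k$. Write $u\in\mathbb C^n$ as $(u_0,\dots,u_{2k-1})$ with $u_i=(u_i',u_i'')\in\mathbb C^2$. Let
$$
Nu=(u_1,\dots,u_{2k-1},0),\qquad C=\diag(\Gamma,\dots,\Gamma),\qquad V^*u=u_0.
$$
Conditions (a) and (b) of admissibility hold. Put $T=N^k$, so that $T^2=0$.

We describe $u$ by four polynomials in $\zeta$, with all sums over $0\le j<k$:
$$
h=\sum u'_{k-1-j}\zeta^j,\quad g=\sum u''_{k-1-j}\zeta^j,\quad
p=\sum u'_{k+j}\zeta^j,\quad q=\sum u''_{k+j}\zeta^j.
$$
Polynomials are identified with their coefficient vectors, and a bar conjugates the coefficients. Split $h=a+\zeta^Lc$ with $\deg a,\deg c<L$, and denote
$$
z=g_0,\qquad \alpha_i=a_{s_i},\qquad \gamma_i=c_{2s_i},\qquad a^\circ=\sum_{i=1}^t\alpha_i\zeta^{s_i}.
$$
All these quantities are linear in $u$. With $M=128t^2\sum_{i,j}|\Lambda_{ij}|$, define a rational matrix $E$ by
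\begin{multline*}
Eu=\col\big(2(g-z),\ \ p-z-\zeta^La,\ \ q-a-2\zeta^Lc,\\
a-a^\circ,\ \ M^{-1}\Lambda\col(z,8t\alpha,64t^2\gamma)\big).
\end{multline*}
Its last block has norm at most $1/2$. Define a rational symmetric matrix $C_0$ by
\begin{equation}\label{C0}
u^*C_0u=(Tu)^*C(Tu)-\|Eu\|^2+\eta^2|\alpha_t|^2,\qquad \eta=\frac{\eta_0}{Mt^4}.
\end{equation}
Here $\eta_0\in(0,1)$ is a sufficiently small rational absolute constant. All constants in $O(\cdot)$ below are absolute and independent of $\eta_0$.

We have
$$
u^*Ku=\|g\|^2-\|h\|^2-\|Eu\|^2+\eta^2|\alpha_t|^2.
$$
Pass to the coordinates $z$, $h$, $g-z$, $p-z-\zeta^La$, $q-a-2\zeta^Lc$. This change and its inverse have norm $O(1)$. Apart from the last block of $E$ and the term with $\eta$, the form becomes diagonal, with one entry $1$ and all others in $\{-1,-2,-3\}$. The two omitted terms together have norm at most $1/2$. Hence the triple is admissible, and
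$$
\|E\|,\ \|K\|,\ \|K^{-1}\|=O(1).
$$

\medskip
\noindent\emph{From a zero of $f$ to a solution.}
Let $f(x)=0$, where $x\in[-2,2]^t$ and $x_t\ne0$. Define a real vector $u$ by
$$
a=\frac1{8t}\sum_i x_i\zeta^{s_i},\quad c=a^2,\quad g=1,\quad p=1+\zeta^La,\quad q=a+2\zeta^Lc.
$$
Since the $s_i$ contain no progression, $\gamma_i=\alpha_i^2$. Thus $Eu=0$. Also $ph-qg=\zeta^ka^3$.

On the closed unit disc, $|a|\le1/4$, $|p|\ge3/4$, and $|q|\le3/8$. By the Fej\'er--Riesz theorem there is a real polynomial $\psi$ of degree less than $k$, with no zeros in the closed disc, such that $|\psi|^2=|p|^2-|q|^2$ on the unit circle. Let $U$ be the shift $(y_0,\dots,y_{2k-1})\mapsto(y_1,\dots,y_{2k-1},0)$ on $\mathbb C^{2k}$. For $\xi\in\mathbb C^n$ with components $\xi',\xi''\in\mathbb C^{2k}$, put
$$
Y\xi=\psi(U)^{-1}\big(p(U)\xi'-q(U)\xi''\big),\qquad X=Y^*Y.
$$
The matrix $X$ is real. Since $YN=UY$ and $\|U\|\le1$, we have $X\ge N^*XN$.

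Next, $\xi'=(\psi/p)(U)\,Y\xi+(q/p)(U)\,\xi''$. The block row $\big((\psi/p)(U),(q/p)(U)\big)$ is a contraction. Indeed, its adjoint is multiplication by $\col(\psi/p,q/p)$ followed by truncation, and this column has length one on the circle. Hence $\|\xi'\|^2\le\|Y\xi\|^2+\|\xi''\|^2$, that is, $X\ge C$.

Now we compute $Yu$. Entry $i$ of $p(U)u'-q(U)u''$ is $\sum_j(p_ju'_{i+j}-q_ju''_{i+j})$, where entries with indices out of range are zero. The terms with $i+j<k$ add up to the coefficient of $\zeta^{k-1-i}$ in $ph-qg$, which is zero. The other terms give
$$
\sum_j(p_jp_{i+j-k}-q_jq_{i+j-k})=\sum_j\psi_j\psi_{i+j-k}.
$$
Therefore $Yu=(0,\dots,0,\psi_0,\dots,\psi_{k-1})$, and
$$
u^*Xu=\|\psi\|^2=\|p\|^2-\|q\|^2=(Tu)^*C(Tu).
$$
By (\ref{C0}), $u^*(X-C_0)u=-\eta^2\alpha_t^2<0$. Since $X\ge C$, condition (\ref{jump}) holds. Lemma \ref{transform}(b) gives a real solution $H>0$.

\medskip
\noindent\emph{From a solution to an approximate zero.}
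Let $H>0$ be any Hermitian solution. Take $X$ from Lemma \ref{transform}(a), and put $P=X-C$. Let $e$ be the vector with $g=p=1$ and $h=q=0$. Then $\|e\|^2=2$ and $e^*Ke\ge3/4$.

The requirement $K^{-1}P(u+Tu)-u\in\mathbb Ce$ consists of $n-1$ homogeneous linear equations. So it has a solution $u$, which we normalize by $\|u\|=1$ and $z\ge0$. Write
$$
w=Tu,\qquad y=P(u+w)=K(u+r),\qquad r\in\mathbb Ce,\qquad \delta=\eta|\alpha_t|.
$$
Since $H=P^{-1}-K^{-1}$, we have $y^*Hy=y^*(w-r)$. Also $u^*Pu-w^*Pw=\re y^*(u-w)$. Adding these equalities, we get
$$
u^*Pu-w^*Pw+y^*Hy=\re\,(u+r)^*K(u-r)=u^*Ku-r^*Kr.
$$
In view of (\ref{C0}), this is the identity
\begin{equation}\label{key}
(u^*Xu-w^*Xw)+y^*Hy+r^*Kr+\|Eu\|^2=\delta^2.
\end{equation}
All four terms on the left are nonnegative, so each is at most $\delta^2$. In particular, $\|Eu\|\le\delta$ and $\|r\|=O(\delta)$. It follows that
\begin{equation}\label{Xv}
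X(u+w)=C_0u+Cw+Kr=(I+T^*)Cw+O(\delta).
\end{equation}

Denote $|\xi|_X=(\xi^*X\xi)^{1/2}$. The shift $N$ does not increase this norm, and $0\le X-T^*XT\le X$. The Cauchy--Schwarz inequality for the form $X-T^*XT$, together with (\ref{key}), gives
$$
|\xi^*Xu-(T\xi)^*Xw|\le\delta|\xi|_X\qquad\text{for all }\xi.
$$
With $T\xi$ in place of $\xi$, it gives $|(T\xi)^*Xu|\le\delta|\xi|_X$. So $(\xi-T\xi)^*X(u+w)$ differs from $\xi^*Xw$ by at most $2\delta|\xi|_X$. By (\ref{Xv}) and $(I+T)(I-T)=I$, we obtain
\begin{equation}\label{Xw}
\xi^*Xw=\xi^*Cw+O(\delta)\,(|\xi|_X+\|\xi\|)\qquad\text{for all }\xi.
\end{equation}
For $\xi=w$ this yields $|w|_X^2\le1+O(\delta)(|w|_X+1)$. Thus $|w|_X=O(1)$, and then $|u|_X=O(1)$ by (\ref{key}). The same choice of $\xi$ now gives
\begin{equation}\label{pq}
\|q\|^2\le\|p\|^2+O(\delta).
\end{equation}

Fix $1\le j\le k$ and put $v=N^{k-j}u$, so that $N^jv=w$. On the vector $v$ the nonnegative form $X-N^{*j}XN^j$ has the value $|v|_X^2-|w|_X^2\le\delta^2$. On $w$ its value is $O(1)$. By the Cauchy--Schwarz inequality,
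$$
w^*Xv-(N^jw)^*Xw=O(\delta).
$$
By (\ref{Xw}) we may replace $X$ by $C$ in both terms. Hence
$$
\sum_{i<j}w_i^*\Gamma v_i=\sum_{i<j}(\bar p_ih_{j-1-i}-\bar q_ig_{j-1-i})=O(\delta).
$$
In other words, each of the first $k$ coefficients of $\bar ph-\bar qg$ is $O(\delta)$.

Since $\|Eu\|\le\delta$, the polynomials $g,h,p,q$ are within $O(\delta)$ in norm of
$$
z,\qquad a^\circ+\zeta^Lc,\qquad z+\zeta^La^\circ,\qquad a^\circ+2\zeta^Lc,
$$
respectively. This substitution changes each coefficient of $\bar ph-\bar qg$ by $O(\delta)$. Modulo $\zeta^k$, the result is
$$
z(a^\circ-\bar a^\circ)+\zeta^L(\bar a^\circ a^\circ+zc-2z\bar c).
$$
Its coefficients at $\zeta^{s_i}$ and $\zeta^{L+2s_i}$ show that
\begin{equation}\label{eqs}
z\im\alpha_i=O(\delta),\qquad |\alpha_i|^2=z\re\gamma_i+O(\delta).
\end{equation}

Before dividing by $z$ we bound it from below. By (\ref{pq}), $4\|c\|^2\le z^2+O(\delta)$. By (\ref{eqs}) and $|\gamma_i|\le1$, we have $\|a^\circ\|^2\le tz+O(t\delta)$. Therefore
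$$
1=\|u\|^2=2z^2+3\|a^\circ\|^2+5\|c\|^2+O(\delta)\le7tz+O(t\delta).
$$
As $t\delta\le\eta_0$, we get $z\ge1/(8t)$ for small $\eta_0$. Then $\im\alpha_i=O(t\delta)$.

Put $x_i=8t\re\alpha_i/z$. By (\ref{eqs}), $x_i^2=64t^2\re\gamma_i/z+O(t^5\delta)$. Taking the real part of the last block of $Eu$, we find
$$
\|f(x)\|\le M\delta/z+\|\Lambda\|\sqrt t\;O(t^5\delta)=O(Mt^4\delta)=O(\eta_0|\alpha_t|).
$$
Moreover, $\im\alpha_t=O(\eta_0|\alpha_t|)$. For small $\eta_0$ this implies $|\alpha_t|\le2|\re\alpha_t|\le|x_t|$, and of course $|\alpha_t|\le1$. Finally, $\|y\|\ge(1-\|r\|)/\|K^{-1}\|$ is bounded below by a positive constant. So (\ref{key}) gives $\lambda_{\min}(H)=O(\delta^2)=O(\eta_0^2x_t^2)$.

We fix $\eta_0$ small enough and collect the two directions.

\begin{lemma}\label{encode}
The inequality (\ref{1}) built from $f$ has the following properties.

(a) If $f$ has a zero in $[-2,2]^t$ with $x_t\ne0$, then there is a real solution $H>0$.

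(b) For every Hermitian solution $H>0$ there is $x\in\mathbb R^t$ such that
$$
\|f(x)\|\le\tfrac18\min(1,|x_t|),\qquad \lambda_{\min}(H)\le x_t^2.
$$
\end{lemma}

\noindent\emph{Removing the error.}
Suppose that the system $f=0$ contains the equations
\begin{equation}\label{chain}
8y_0-1=0,\qquad y_{j+1}-y_j^2=0\quad(0\le j<\rho),
\end{equation}
where $y_\rho$ is the last unknown $x_t$. Their exact solution has all entries in $(0,1)$. Let $x$ be as in Lemma \ref{encode}(b), and put $\epsilon=\|f(x)\|\le1/8$. Then $|y_0|\le1/4$ and $|y_{j+1}|\le2\max(y_j^2,\epsilon)$. By induction, $|y_j|\le\max(2\epsilon,2^{-2^j-1})$. Since $2\epsilon\le|y_\rho|/4$, we conclude that
\begin{equation}\label{tiny}
\|f(x)\|\le|x_t|<2^{-2^\rho}.
\end{equation}

We need two published results. First, it is $\ER$-complete to decide whether a system of equations of the forms $v_i=1$, $v_i+v_j=v_r$, $v_iv_j=1$ has a solution with all unknowns in $[1/2,2]$ \cite{AAM}. Second, let an integer polynomial of degree at most four in $l\ge2$ variables be positive on $[-3,3]^l$, and let $W\ge\max(9,4l)$ bound the moduli of its coefficients. Then its minimum on this cube is at least $(4^{l+2}W)^{-l8^l}$. This is a special case of the main theorem of \cite{JPT}.

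Take a system as in \cite{AAM}. For every $v_i$ add an unknown $v_i'$ and the equation $(4v_i-5)^2+16v_i'^2=9$, which expresses the range condition. Replace each equation $v_iv_j=1$ by
$$
2\sigma=v_i+v_j,\qquad 4\sigma^2-v_i^2-v_j^2=2,
$$
with a new unknown $\sigma$. We get a system $f_0=0$ of type (\ref{f}) in $l\ge2$ unknowns, which has a real solution exactly when the original system is solvable. Its real zeros lie in $[-2,2]^l$, and $\|f_0\|>1$ outside $[-3,3]^l$. Apply the second result to $\|f_0\|^2$. It gives a polynomially bounded integer $\rho$, computable in polynomial time, such that either $f_0$ has a real zero or $\|f_0\|\ge2^{-2^\rho}$ on all of $\mathbb R^l$.

Let $f$ consist of $f_0$ and of (\ref{chain}) in new unknowns. If $f_0$ has a real zero, Lemma \ref{encode}(a) gives a real solution $H>0$. If there is a Hermitian solution $H>0$, then (\ref{tiny}) shows that $f_0$ has a real zero.

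For $s_i$ take the binary digits of $i$ read in base three. These numbers contain no progression, and $s_t\le t^2$. So the data (\ref{data}) are computed in polynomial time. In the other direction, positive definite solvability belongs to $\ER$, because a condition $Q>0$ can be written as $Q=SS^*$, $SS'=I$ with additional unknown matrices $S,S'$.

Since $N$, $C$, and $V$ depend only on $n$, relation (\ref{similar}) completes the proof of our main result.

\begin{theorem}\label{ETR}
Positive definite solvability of (\ref{1}) is $\ER$-complete. It remains so for a family in which $\Gamma=\diag(1,-1)$, the pair $(A,B)$ is controllable, $B$ depends only on $n$, and $R$ is symplectically similar to a matrix which depends only on $n$ and has only the eigenvalues $\pm1/2$.
\end{theorem}

Now let $f$ consist of (\ref{chain}) alone, so that $t=\rho+1$. By Lemma \ref{encode} and (\ref{tiny}), positive definite solutions exist, and each has $\lambda_{\min}(H)\le2^{-2^t}$. Behrend \cite{B} proved that $\{1,\dots,s\}$ contains a subset of size $s^{1-o(1)}$ with no three-term progression. So we may choose the $s_i$ with $n=t^{1+o(1)}$. Since $\|(I+N)^{-1}\|\le n$, the data (\ref{data}) have norm $O(n)$. The choice $X=2\sum_jN^{*j}N^j$ in (\ref{param}) gives a rational solution of polynomial length.

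On the other hand, let $H>0$ have entries with rational real and imaginary parts, written as fractions in $b$ binary digits altogether. Clearing denominators gives $\det H\ge2^{-nb}$, and $\|H\|\le2^{O(b)}$. Hence $\lambda_{\min}(H)\ge2^{-O(nb)}$. This proves the last lower bound.

\begin{theorem}\label{size}
For infinitely many $n$ there is an inequality (\ref{1}) with $\Gamma=\diag(1,-1)$, whose data are rational, of norm $O(n)$ and of length polynomial in $n$, such that

(a) it has a rational solution of polynomial length;

(b) it has a positive definite solution;

(c) every positive definite solution satisfies $\lambda_{\min}(H)\le2^{-2^{n^{1-o(1)}}}$, and every rational one, written in fractions, takes at least $2^{n^{1-o(1)}}$ binary digits.
\end{theorem}

\section{A Numerical Example}

The role of $C_0$ is visible for $n=2$. Take
$$
F=\begin{pmatrix}-1&2\\0&-2\end{pmatrix},\quad
C=\begin{pmatrix}-1/2&0\\0&3/4\end{pmatrix},\quad
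B=\begin{pmatrix}0&1\\2&-1\end{pmatrix},\quad
D=\begin{pmatrix}-1&1\\1&3\end{pmatrix},
$$
with $N=(I+2F)(I-2F)^{-1}$ and $V=(I+N^*)B$.

For $C_0=\diag(1/2,-1/4)$, formulas (\ref{data}) and (\ref{extreme}) give
$$
A=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad
G=\begin{pmatrix}-1&-1\\-1&1\end{pmatrix},
$$
and $H_-=\diag(-1,1)$, $H_+=\diag(1,-1/3)$. The matrix $H=\diag(1/2,2)$ is a positive definite solution, since
$$
HA+A^*H+G-HDH=\begin{pmatrix}-3/4&1/2\\1/2&-7\end{pmatrix}<0.
$$

For $C_0=C/3$ we get
$$
A=\begin{pmatrix}2&2\\-1&4\end{pmatrix},\qquad
G=\begin{pmatrix}3&2\\2&-4\end{pmatrix},
$$
and $H_-=\diag(-3,2)$, $H_+=\diag(-1,2/3)$. Every $X>0$ satisfies
$$
\nu_-(X-C_0)=\nu_-(3X-C)\le\nu_-(X-C).
$$
By Lemma \ref{transform}(a), there is no positive definite solution.

The two Hamiltonian matrices are symplectically similar, with eigenvalues $\pm1,\pm2$. In both cases $H_-$ and $H_+$ are indefinite. So neither the criterion of \cite{K} nor the signs of these two solutions distinguish the cases.

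\section{Conclusion}

For sign definite $\Gamma$ and a controllable pair, the classical theory decides both solvability and positive definite solvability. Unless $\mathrm P=\mathrm{NP}$, the second part has no polynomial time extension to indefinite $\Gamma$, even when the constant and quadratic terms both have rank two. With an arbitrary constant term, the problem is as hard as real polynomial feasibility, and its solutions may be exponentially long.

Our reduction for two terms of rank two uses numbers of exponential magnitude. We leave open whether that case is strongly NP-hard, and whether it is $\ER$-complete.

\end{document}
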